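\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate,float,algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pb}{\mathbb{P}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Learner-Private Convex Optimization in High Dimensions:\\ Privacy at Polylogarithmic Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who minimizes a convex function through gradient queries tends to give the minimizer away to anyone who watches the queries. In one dimension, Xu, Xu and Yang showed that holding a Bayesian eavesdropper's success probability to $1/L$ costs a multiplicative factor of order $L$. They left open the case of non-separable functions of many variables. We study that case for smooth, strongly convex objectives, and find that high dimension changes the answer qualitatively.

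Suppose that the learner needs accuracy $\epsilon$, the adversary seeks accuracy $\delta$, and $K=(\delta/\epsilon)^2$. Take any objective whose linear term is mildly random, in any dimension $d\gtrsim\log L$. We show that the overhead is at most $(1+K^{-1}\log L)^{O(K)}$, which is dimension-free and polylogarithmic in $L$. In high dimension we prove a lower bound of the same form, $(1+K^{-1}\log L)^{\Omega(K)}$. For objectives with bounded higher derivatives we find the exact exponent: when $\delta^{k+1}\ll\epsilon\ll\delta^k$, the query complexity grows as $(\log L)^k$. The strategy interpolates the minimizer at a secret vertex of a hypercube of tilted problems. The lower bounds rest on a dimension-free packing bound for the set of points at which the gradient of a Gaussian field can be predicted from $n$ observations.
\end{abstract}

\section{Introduction}

Iterative optimization lets a learner train a model on data that she does not hold. She sends out a parameter vector, receives a gradient, and repeats. In systems such as Federated Learning these parameter vectors are broadcast to many parties. Since they converge to the trained model, any one of those parties can take the model for free.

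The theory of learner privacy asks how many extra queries it takes to prevent this \cite{TXX,Xu,XXY19,XXY21}. An adversary sees the queries but not the responses, and should be unable to locate the minimizer $X^*$ with probability above $1/L$. For convex functions of one variable, Xu, Xu and Yang \cite{XXY21} proved that the overhead is multiplicative in $L$ under a Dirichlet process prior. The underlying obstacle is what Xu \cite{Xu} calls action--information proximity. To learn $X^*$ one has to query near it, so an adversary who picks one of the $n$ queries at random succeeds with probability of order at least $1/n$. If this were universal, a guarantee such as $1/L=2^{-100}$ would be permanently out of reach.

The motivating applications have many parameters, and these interact. The known multidimensional strategies that beat the factor $L$ require the problem to split into independent coordinates \cite{XXY19,XXY21}, and the non-separable case is posed as an open problem in \cite{XXY21}. The difficulty is that a wrong value in one coordinate now affects the response in every other coordinate.

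The purpose of this paper is to determine the Bayesian cost of privacy for general non-separable objectives that are smooth and strongly convex. We show that proximity is fragile in high dimension. A small random perturbation of the linear term is enough to let the learner minimize an \emph{arbitrary} such function using $\mathrm{polylog}(L)$ queries, none of which is likely to come near the minimizer. She needs no model of the rest of the function, and the guarantee holds even if the adversary knows the rest exactly. The overhead is governed by
\begin{equation}\label{eq:Lambda}
\Lambda=\Big(1+\frac{\log L}{K}\Big)^{K},\qquad K=\Big(\frac{\delta}{\epsilon}\Big)^2,
\end{equation}
where $\epsilon$ and $\delta$ are the accuracies sought by the learner and the adversary. We prove that an overhead of $\Lambda^{\Theta(1)}$ is sufficient and, in high dimension, necessary. Note that $\Lambda\to L$ as $\epsilon\to0$, whereas $\Lambda$ is polylogarithmic in $L$ at any fixed ratio of accuracies.

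Both directions call for different methods from the one-dimensional theory. A strategy cannot afford to visit its $L$ decoys, so it must make them all plausible by interpolation. A lower bound cannot count queries near $X^*$, because there need not be any. Instead we bound the number of well-separated points that a given set of queries can make predictable.

\subsection{Related Work}

\emph{Private sequential learning and optimization} The model originates with Tsitsiklis, Xu and Xu \cite{TXX}. Bayesian private binary search takes about $L\log_2(\delta/\epsilon)+\log_2(1/(L\delta))$ queries \cite{Xu,XXY19}. With coordinatewise queries in dimension $d$, the factor $L$ becomes $L^{1/d}$ \cite{XXY19}, and the same substitution holds for separable convex functions under a minimax criterion \cite{XXY21}. Hyperplane queries are treated in \cite{Xu}. In these multidimensional models the response either depends on $X^*$ alone or splits across coordinates. Tang, Ho and Liu \cite{THL} report an overhead of order $L$ for stochastic convex optimization, under a privacy definition that is examined in \cite{XXY21}. Their hard functions differ only near the minimizer, a feature we return to in Section~\ref{sec:discussion}. Decoy gradient trajectories are studied in \cite{JK}. We know of no earlier strategy with a dimension-free overhead $o(L)$ for general non-separable objectives.

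\emph{Instance hiding and random perturbations} Recovering a function value at a secret point by polynomial interpolation is a classical idea in instance hiding \cite{AFK,BF}. The interpolation schemes there spread their queries among non-colluding oracles, whereas our adversary sees every query. Our main family of priors follows smoothed analysis \cite{ST}. Random linear terms also appear in objective perturbation \cite{CMS}, where they protect the data owners and the minimizer is published.

\emph{Analytical tools} Our estimator is a version of the low-degree algorithm of Linial, Mansour and Nisan \cite{LMN}, run on a limited-independence design \cite{ABI}. The lower bounds use the trace inequality and tensor-power idea of Welch \cite{Welch} and Alon \cite{Alon}. They also reweight a measure to control its correlations, in the spirit of \cite{BKS,Eldan}. Benning and D\"oring \cite{BD} analyze gradient-span algorithms on the Gaussian fields that we use. We need a cruder estimate that covers arbitrary algorithms.

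\section{The Model: Learner-Private Optimization in $\R^d$}

We work with the Bayesian formulation of \cite{XXY21}, with errors measured in the Euclidean norm.

\paragraph{Learner} Fix $d\ge2$ and $\kappa\ge3$. Let $\calF$ be the class of $1$-strongly convex functions on $\R^d$ with $\kappa$-Lipschitz gradient. The truth $f^*$ is drawn from a prior $\pi$ on $\calF$, and $X^*$ is its minimizer. The learner submits $n\ge1$ queries $q_1,\dots,q_n\in\R^d$ and receives the responses $\nabla f^*(q_i)$. Each query, and the final estimate $\widehat X$, is a measurable function of the earlier responses and an independent random seed. Her strategy is \emph{$\epsilon$-accurate} if
\[
\pb\{\|\widehat X-X^*\|\le\epsilon\}\ge0.9 .
\]
Unlike \cite{XXY21}, we allow a constant probability of error. Section~\ref{sec:discussion} shows that this matters.

\paragraph{Adversary} The adversary knows $\pi$ and the strategy, and forms an estimate $\widetilde X$ from $(q_1,\dots,q_n)$ and independent randomness. The strategy is \emph{$(\delta,L)$-private} if every such estimate satisfies
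\[
\pb\{\|\widetilde X-X^*\|\le\delta\}\le1/L .
\]

\paragraph{Private query complexity} Let $N_\pi(\epsilon,\delta,L)$ be the smallest $n$ for which some strategy has both properties. We always assume $L\ge2$ and $2\epsilon\le\delta$.

\paragraph{Shape and tilt} Write
\[
f^*(x)=g(x)-\ip bx,\qquad b=-\nabla f^*(0).
\]
We call $g$ the \emph{shape} and $b$ the \emph{tilt}. The letter $R$ denotes any number with $\pb\{\|b\|\le R\}\ge0.95$. The solution map $\Phi=(\nabla g)^{-1}$ satisfies $X^*=\Phi(b)$, $\Phi(0)=0$, and
\begin{equation}\label{eq:bilip}
\kappa^{-1}\|y-y'\|\le\|\Phi(y)-\Phi(y')\|\le\|y-y'\| .
\end{equation}

\paragraph{Conventions} Logarithms are natural. The positive constants $c,C$ may change from line to line. They depend only on $\kappa$, and in Theorem~\ref{thm:smooth} also on $k$. We write $\|\nabla^jf\|$ for the multilinear operator norm and $B(x,t)$ for a closed ball. A set is \emph{$\Delta$-separated} if its points are at pairwise distance at least $\Delta$.

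\section{Main Results}

\subsection{General objectives}

Throughout, let
\[
m=\lceil24\log L\rceil,\qquad r=2\kappa\delta .
\]
The upper bounds require that the tilt can be presented as a nearly uniform vertex of a small $m$-dimensional box.

\begin{assumption}[Randomness of the tilt]\label{as:tilt}
There is a randomized rule that, given only $b$, produces $\theta\in\{\pm1\}^m$ and a matrix $V$ with orthogonal columns $v_1,\dots,v_m\in\R^d$, where $r^2/m\le\|v_j\|^2\le4r^2/m$, such that $a=b-V\theta$ and $W=(g,a,V)$ satisfy
\[
\E\sum_{z\in\{\pm1\}^m}\pb\{\theta=z\mid W\}^2\le2\cdot2^{-m}.
\]
\end{assumption}

The assumption places no restriction on the law of the shape, as the following examples show. They are verified in Appendix~\ref{app:priors}.

\begin{proposition}\label{prop:priors}
Let $d>m$. Assumption~\ref{as:tilt} holds in each of the following cases.
\begin{enumerate}[(i)]
\item \emph{Smoothed priors.} $f^*=f_0-\ip{\xi}{\cdot}$, where $f_0\in\calF$ is arbitrary, random or not, and $\xi\sim\mathcal N(0,\sigma^2I_d)$ is independent of $f_0$, with $\sigma\ge3r$.
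\item \emph{Spherical tilt.} $b$ is independent of $g$ and uniform on a centered sphere of radius at least $r$.
\item \emph{Uniform tilt.} $b$ is independent of $g$ and uniform on $[-w,w]^d$, with $w\sqrt d\ge3r$.
\end{enumerate}
\end{proposition}

In case (i), the learner observes neither $f_0$ nor $\xi$ and need not know the law of $f_0$. In cases (ii) and (iii), $\delta$ can be a constant fraction of $\|X^*\|$ however large $d$ is. Our first main result is the following.

\begin{theorem}[Query Complexity for General Objectives]\label{thm:main}
Let $K$ and $\Lambda$ be as in \eqref{eq:Lambda}.
\begin{enumerate}[(a)]
\item For every prior $\pi$ on $\calF$ that satisfies Assumption~\ref{as:tilt},
\[
N_\pi(\epsilon,\delta,L)\le C\Lambda^{C}\log\frac\delta\epsilon+C\log\Big(2+\frac R\delta\Big).
\]
The strategy depends on $\pi$ only through $R$ and the rule in Assumption~\ref{as:tilt}. It remains private if the adversary is told $g$.
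\item Suppose $K\ge C$. For every law of the tilt there is a law of the shape such that, when the two are drawn independently,
\[
N_\pi(\epsilon,\delta,L)\ge c\min\Big\{\Lambda^{c},\ \frac{d}{\log(2+R/\epsilon)}\Big\}.
\]
\end{enumerate}
\end{theorem}

Part (b) supplies a hard prior inside each of the three families of Proposition~\ref{prop:priors}. So once $d\ge\Lambda^c\log(2+R/\epsilon)$, the worst-case complexity of each family is $\Lambda^{\Theta(1)}$, apart from the logarithmic cost of gradient descent itself. For $\log L\ge K^2$ this reads
\[
(\log L)^{\Theta(\delta^2/\epsilon^2)} .
\]
The requirement on $d$ can be removed at the price of a logarithm in the exponent.

\begin{proposition}[Lower Bound in Every Dimension]\label{prop:alld}
Let $A=\log(3+R/\epsilon)$ and $K\ge CA$. For every law of the tilt there is an independent law of the shape with $N_\pi\ge c\Lambda^{c/A}$. If moreover $K\ge CA\log L$, then $N_\pi\ge cL$.
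\end{proposition}

In particular, the linear dependence on $L$ found in \cite{XXY21} reappears when $\epsilon\to0$ with everything else fixed.

\subsection{Smoother objectives}

For an integer $k\ge1$, let $\calF_k$ consist of the $C^{k+2}$ functions in $\calF$ with $\|\nabla^jf\|\le1$ everywhere for $3\le j\le k+2$. For these classes the exponent of $\log L$ is small and can be found exactly.

\begin{theorem}[Query Complexity for Smoother Objectives]\label{thm:smooth}
Fix $k\ge1$ and let $\delta\le1\le R$.
\begin{enumerate}[(a)]
\item If $\epsilon\ge C\delta^{k+1}$, then every prior on $\calF_k$ that satisfies Assumption~\ref{as:tilt} has
\[
N_\pi(\epsilon,\delta,L)\le C(\log L)^k\log\frac\delta\epsilon+C\log\Big(2+\frac R\delta\Big).
\]
\item If $\epsilon\le c\delta^k/\sqrt{\log(3+R)}$, then for every $d\ge2$ and every law of the tilt there is an independent law of the shape on $\calF_k$ with
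\[
N_\pi(\epsilon,\delta,L)\ge c\Big(\frac{\log L}{\log(2+R/\delta)}\Big)^k .
\]
\end{enumerate}
\end{theorem}

Thus if $\epsilon=\delta^s$ for a non-integer $s>1$, and $\delta$ is small, the worst-case complexity is $(\log L)^{\lfloor s\rfloor}$ up to factors polylogarithmic in $R/\epsilon$.

\begin{remark}[Least Squares]\label{rem:ls}
If $f^*$ is quadratic, the bound in (a) holds with $k=1$ for every $\epsilon\le\delta/2$. Privacy level $L$ then costs $O(\log L)$ ordinary solves.
\end{remark}

\section{Discussion}\label{sec:discussion}

\paragraph{Motivating examples} In ridge regression, regularized logistic regression and other canonical generalized linear models, the features determine the curvature of the loss and the labels enter through its linear term. Telling the adversary $g$ then amounts to telling him the features, and Assumption~\ref{as:tilt} idealizes his remaining uncertainty about the labels. Our strategy runs an ordinary solver on several tilted copies of the loss and returns a secret linear combination of the results. The copies can be solved in parallel, so the number of communication rounds does not grow with $L$.

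\paragraph{The role of the hypotheses} Some condition on the prior is necessary. The following argument combines the construction of \cite{THL} with proportional sampling \cite{Xu}. Let $\beta(x)=6\epsilon x_1\varphi(\|x\|/\delta)$, where $\varphi$ is smooth, equals $1$ on $[0,1/4]$ and vanishes on $[1/2,\infty)$. Let $f^*(x)=\|x-w\|^2\pm\beta(x-w)$, with any law for $w$ and an independent fair sign. For $K\ge C$ this function lies in $\calF$ and is minimized at $w\mp3\epsilon e_1$. Queries outside $B(w,\delta/2)$ say nothing about the sign, so an accurate learner enters this ball with probability at least $0.8$. An adversary who outputs a random query then forces $N_\pi\ge0.8L$. Theorem~\ref{thm:main} shows that such examples depend on a precise alignment between shape and tilt, which a small perturbation destroys.

Allowing errors is also necessary. Let $g(x)=\|x\|^2$ with probability $1/2$. Otherwise let $g(x)=\|x\|^2+\beta(x-w)$, where the atoms of $w$ form a countable dense subset of $\{\|w\|>\delta\}$. Draw $g$ independently of $b$. Suppose that $g(x)=\|x\|^2$ and $\|b\|>2\delta$. A learner who is accurate with probability one must rule out a bump around $b/2$, so she must query within $\delta$ of that point. She therefore needs at least $\frac L2\,\pb\{\|b\|>2\delta\}$ queries.

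\paragraph{Comparison with private sequential learning} In one dimension a learner earns privacy by searching at $L$ locations, one of which is $X^*$. Under a private strategy with $n$ queries, however, the chance that any query falls within $\delta$ of $X^*$ is at most $n/L$. For our strategy this tends to zero as $L\to\infty$ with $K$ and $R/\delta$ fixed. High dimension helps because a ball of radius $O(\delta)$ can hold $L$ points that are $\delta$-separated, while a Lipschitz map on a hypercube inscribed in that ball is close in mean square to a polynomial whose degree does not depend on $L$.

\paragraph{Open questions} The constants in the exponents of Theorem~\ref{thm:main} are far apart, and for moderate $d$ the lower bound loses the factor $A$. We do not treat objectives that lack smoothness or strong convexity, nor the minimax criterion of \cite{XXY21}. It would also be interesting to know whether a per-coordinate perturbation $\sigma=O(\delta/\sqrt d)$ suffices in Proposition~\ref{prop:priors}(i).

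\section{Proof of Main Results}

\subsection{Overview of Main Ideas}

\paragraph{Upper bounds} The learner writes $b=a+V\theta$ and considers the function $F(z)=\Phi(a+Vz)$ on $\{\pm1\}^m$. She wants $F(\theta)$. She can evaluate $F$ at any vertex by gradient descent, and the resulting queries depend on the vertex and on $W$ but not on $\theta$. Since $\Phi$ is Lipschitz and the edges of the box have length $O(r/\sqrt m)$, the total influence of $F$ is $O(r^2)$ regardless of $m$. Hence $F$ is $\epsilon$-close in mean square to a polynomial of degree $O(K)$. She fits this polynomial from $m^{O(K)}$ vertices and evaluates it at $\theta$ offline.

\paragraph{Lower bounds} The argument has four steps.
\begin{enumerate}[(a)]
\item Step 1: take the shape to be a quadratic plus a Gaussian field with correlation length of order $\epsilon$. The field has rare regions of large curvature. We cut these out, and show that the learner is unlikely to notice.
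\item Step 2: define the \emph{information set} as the set of points where the gradient of the field has small posterior variance. It depends only on the queries, so the adversary can compute it. It usually contains $\widehat X$, so privacy forces it to contain $\Omega(L)$ separated points.
\item Step 3: bound the number of separated points in an information set. Many of them must lie in one ball. Seen from a suitable center, these point in nearly orthogonal directions. The high-degree parts of the field at these points are then so close to uncorrelated that a few observations cannot predict them all.
\item Step 4: compare the two counts.
\end{enumerate}

\subsection{Proof for General Objectives}

We need two lemmas for the upper bound, and prove them at the end of this subsection. Let $\omega$ denote any additional randomness that is independent of $(W,\theta)$. Let $\pb_0$ be the law under which $(W,\omega)$ is distributed as before, while $\theta$ is uniform and independent of it.

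\begin{lemma}\label{lem:transfer}
Under Assumption~\ref{as:tilt}, every event $\mathcal E$ determined by $(W,\omega,\theta)$ satisfies $\pb(\mathcal E)\le\sqrt{2\pb_0(\mathcal E)}$.
\end{lemma}

For $S\subset[m]$ write $z^S=\prod_{j\in S}z_j$. Call a multiplicative subgroup $\Gamma$ of $\{\pm1\}^m$ a \emph{$k$-design} if no character $z^S$ with $1\le|S|\le2k$ is identically $1$ on $\Gamma$.

\begin{lemma}\label{lem:design}
For each $k\ge1$ there is a $k$-design with $|\Gamma|\le\min\{(1+\frac m{2k})^{8k},\,(2m)^k\}$.
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Let $k=\lceil4\cdot10^4r^2/\epsilon^2\rceil$ and take $\Gamma$ from Lemma~\ref{lem:design}. The strategy is Algorithm~\ref{alg}. Gradient descent uses step size $1/\kappa$, and the learner obtains $\nabla g(q)$ as $\nabla f^*(q)+b$.

\begin{algorithm}[H]
\caption{Querying Strategy with a Secret Vertex}\label{alg}
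\begin{algorithmic}[1]
\STATE Query $0$ to learn $b$. Generate $\theta$, $V$ and $a=b-V\theta$ as in Assumption~\ref{as:tilt}.
\STATE Starting from $0$, run $t_0=\lceil\kappa\log(2+R/r)\rceil$ gradient steps on $g-\ip a\cdot$. Call the result $x_0$.
\STATE Draw $z_0$ uniformly from $\{\pm1\}^m$. For each $z\in z_0\Gamma$, start from $x_0$ and run $t_1=\lceil\kappa\log(300r/\epsilon)\rceil$ gradient steps on $g-\ip{a+Vz}\cdot$. Call the result $y_z$.
\STATE Without further queries, output
\[
\widehat X=\sum_{|S|\le k}\theta^S\,\frac1{|\Gamma|}\sum_{z\in z_0\Gamma}z^Sy_z .
\]
\end{algorithmic}
\end{algorithm}

Let $F(z)=\Phi(a+Vz)$. This function is determined by $W$, and $X^*=F(\theta)$.

\medskip\noindent{\bf Proof of Privacy:} All queries are functions of $(W,z_0)$, and we give this pair to the adversary. Fix $W$ and a guess $\tilde x$. If $F(z)$ and $F(z')$ both lie in $B(\tilde x,\delta)$, then $\|V(z-z')\|\le2\kappa\delta=r$ by \eqref{eq:bilip}. Each coordinate in which $z$ and $z'$ differ contributes at least $4r^2/m$ to $\|V(z-z')\|^2$, so there are at most $m/4$ such coordinates. The vertices at which the guess succeeds therefore lie in a Hamming ball of radius $m/4$. By Hoeffding's inequality, the adversary succeeds with $\pb_0$-probability at most $e^{-m/8}\le L^{-3}$. By Lemma~\ref{lem:transfer}, his true success probability is at most $\sqrt{2L^{-3}}\le1/L$.

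\medskip\noindent{\bf Proof of Accuracy:} Fix $W$ and expand $F(z)=\sum_S\hat F(S)z^S$. Let $\mathsf D_jF(z)$ be half the difference between the values of $F$ with $z_j$ set to $+1$ and to $-1$. Then $\|\mathsf D_jF\|\le\|v_j\|$ by \eqref{eq:bilip}, and Parseval's identity gives
\[
\sum_S|S|\,\|\hat F(S)\|^2=\sum_j\E_z\|\mathsf D_jF(z)\|^2\le4r^2 .
\]
By the choice of $k$,
\begin{equation}\label{eq:tail}
\tau:=\sum_{|S|>k}\|\hat F(S)\|^2\le(\epsilon/100)^2 .
\end{equation}
The rest of the accuracy proof uses only \eqref{eq:tail} and the fact that $\Gamma$ is a $k$-design.

Let $\bar X$ be the output obtained when each $y_z$ is replaced by $F(z)$. Write $S\sim S'$ if $z^{S\triangle S'}=1$ on $\Gamma$. Each equivalence class contains at most one set of size at most $k$, and
\[
\frac1{|\Gamma|}\sum_{z\in z_0\Gamma}z^SF(z)=\hat F(S)+\sum_{S'\sim S,\ S'\ne S}z_0^{S\triangle S'}\hat F(S').
\]
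The terms of the last sum are orthogonal as functions of $z_0$. The mean squared errors of the fitted coefficients therefore add up to at most $\tau$. Including the omitted coefficients, we get
\[
\E_0\big[\|\bar X-F(\theta)\|^2\mid W\big]\le2\tau .
\]
The characters with $|S|\le k$ are orthonormal on $z_0\Gamma$. Averaging over a uniform $\theta$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\E_\theta\|\widehat X-\bar X\|^2\le\frac1{|\Gamma|}\sum_{z\in z_0\Gamma}\|y_z-F(z)\|^2 .
\end{equation}

Let $\mathcal B=\{\|a\|\le R+2r\}$. This event is determined by $W$, and $\pb(\mathcal B)\ge0.95$ because $\|Vz\|\le2r$ for all $z$. Each gradient step multiplies the distance to the minimizer by at most $1-1/\kappa$. On $\mathcal B$ we thus have $\|x_0-\Phi(a)\|\le r$, hence $\|x_0-F(z)\|\le3r$, and hence $\|y_z-F(z)\|\le\epsilon/100$. Altogether,
\[
\E_0\big[\|\widehat X-F(\theta)\|^2\mathbf 1_{\mathcal B}\big]\le(\sqrt2+1)^2(\epsilon/100)^2 .
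\]
Markov's inequality and Lemma~\ref{lem:transfer} give
\[
\pb\big(\mathcal B\cap\{\|\widehat X-X^*\|>\epsilon\}\big)\le\sqrt2(\sqrt2+1)/100<0.05 .
\]
So the strategy is $\epsilon$-accurate.

\medskip\noindent{\bf Query Complexity:} There are $1+t_0+|\Gamma|t_1$ queries. Since $K\le2k\le CK$ and $m\le26\log L$, Lemma~\ref{lem:design} gives $|\Gamma|\le(1+26K^{-1}\log L)^{CK}\le\Lambda^{26C}$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main} and of Proposition~\ref{prop:alld}]
We follow the four steps of the overview.

\medskip\noindent{\bf Step 1:} Construct the shape. Let $Z_\gamma$, $\gamma\in\mathbb N_0^d$, be independent standard Gaussians, and define the smooth random field
\begin{equation}\label{eq:h}
h(x)=d^{-1/2}e^{-\|x\|^2/2}\sum_{j\ge0}H_j(x),\qquad H_j(x)=\sum_{|\gamma|=j}Z_\gamma\frac{x^\gamma}{\sqrt{\gamma!}} .
\end{equation}
Then $\E H_j(x)H_j(y)=\ip xy^j/j!$ and $\E h(x)h(y)=d^{-1}e^{-\|x-y\|^2/2}$.

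We use the following standard fact. Suppose that each linear observation of $h$ is chosen as a function of earlier observations and independent randomness. Then the conditional law of $h$ is the same Gaussian law as if those observations had been fixed in advance. This follows by conditioning on one observation at a time. The next two lemmas are proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:deriv}
Let $u$ and $u'$ be independent, smooth, centered Gaussian fields whose sum has the law of $h$. Let $U$ be covered by $e^{Ad}$ unit balls, where $A\ge1$. For each $p$ there is a constant $C_p$ such that, with probability at least $1-e^{-10d}$, we have $\max_{0\le j\le p}\|\nabla^ju\|\le C_p\sqrt A$ on $U$.
\end{lemma}

\begin{lemma}\label{lem:adaptive}
Let $x_0=0$ and $x_1,\dots,x_n\in B(0,R_0)$, where $R_0\ge2$. Suppose each $x_t$ is a function of independent randomness and of $(h(x_s),\nabla h(x_s))_{s<t}$. If $n\log(R_0+2)\le d$, then with probability at least $0.9$,
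\[
\max_{0\le j\le2}\|\nabla^jh\|\le C_*\quad\text{on }\bigcup_{t\le n}B(x_t,5),
\]
where $C_*$ is an absolute constant.
\end{lemma}

Fix a length scale $\ell>\epsilon$ and an amplitude $\alpha\in(0,1]$, and put $\bar R=R/(2\ell)+2$. Let $\chi_0$ be a smooth radial cutoff that equals $1$ on $B(0,\bar R)$ and $0$ outside $B(0,\bar R+1)$. We can choose it so that its derivatives are bounded by constants depending only on their order. Draw $h$ independently of $b$ and set
\begin{equation}\label{eq:hard}
f^*(x)=\|x\|^2+\psi(x)-\ip{\nabla\psi(0)+b}x,\qquad\psi(x)=\alpha\ell^2(\chi\chi_0h)(x/\ell),
\end{equation}
where $\chi$ is a second cutoff, depending on $h$. The tilt of $f^*$ is $b$, and its shape is a function of $h$.

Given a strategy, define its \emph{ideal run} to be the run with the same seed, the same $h$ and the same $b$, but with $\chi$ replaced by $1$. We choose $\chi$ and $\alpha$ to ensure two properties.
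\begin{itemize}
\item[(A)] Always, $\|\nabla\psi\|\le\ell$ and $\nabla\psi$ is $1$-Lipschitz. In particular $f^*\in\calF$ and $\nabla f^*$ is $3$-Lipschitz.
\item[(B)] With probability at least $0.9$, we have $\chi\chi_0h=\chi_0h$ near each of the points $0,q_1/\ell,\dots,q_n/\ell,\widehat X/\ell$ of the ideal run. On this event the real and ideal runs coincide.
\end{itemize}

\emph{Global cutoff.} Fix $p\ge2$ and $A\ge\log(3+R/\ell)$. The ball $B(0,\bar R+1)$ is covered by $e^{2Ad}$ unit balls. Let $\chi\equiv1$ if $\max_{j\le p}\|\nabla^jh\|\le C_p\sqrt{2A}$ on this ball, and $\chi\equiv0$ otherwise. Take $\alpha=c_p/\sqrt A$ with $c_p$ small. Then all derivatives of $\alpha\chi\chi_0h$ of order at most $p$ are bounded by $1$, which gives (A). Lemma~\ref{lem:deriv} with $u=h$ gives (B).

\emph{Local cutoff.} We use a special case of Wells's extension theorem (\cite{Wells}; see \cite[Theorem 3.4]{ALM}). If a function $\chi$ on a set $E\subset\R^d$ satisfies $|\chi(x)-\chi(y)|\le\|x-y\|^2$ on $E$, then it extends to a function on $\R^d$ whose gradient is $4$-Lipschitz and vanishes on $E$.

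Fix a finite $1$-net of $B(0,\bar R+1)$. Let $\mathcal T$ be the set of net points $w$ such that $\max_{j\le2}\|\nabla^jh\|\le C_*$ on $B(w,4)$. For each of the finitely many possible sets $\mathcal T$, fix such an extension $\chi$ of the function that equals $1$ where $\dist(\cdot,\mathcal T)\le2$ and $0$ where $\dist(\cdot,\mathcal T)\ge3$. Every other point lies within distance $1$ of the first region, so $\|\nabla\chi\|\le4$ and $|\chi|\le3$. The derivatives of $h$ up to order two are at most $C_*$ on a neighborhood of the support of $\chi$. By the product rule, (A) holds with an absolute constant $\alpha$.

To check (B), apply Lemma~\ref{lem:adaptive} to the points $q_1/\ell,\dots,q_n/\ell,\widehat X/\ell$ of the ideal run. Points outside $B(0,\bar R+1)$ can be replaced by $0$, since $\chi_0$ vanishes near them. On the event of the lemma, each remaining point lies within distance $1$ of $\mathcal T$, so $\chi=1$ near it. Hence (B) holds provided that
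\begin{equation}\label{eq:dimcond}
(n+1)\log(\bar R+3)\le d .
\end{equation}

\medskip\noindent{\bf Step 2:} Show that some information set is large. For a finite set $Q\subset\R^d$, let
\[
\Sigma_Q(x)=\tr\mathrm{Cov}\big(\nabla h(x)\,\big|\,h(q),\nabla h(q):q\in Q\big).
\]
This is a deterministic function of $Q$ and $x$, and it is continuous in $x$.

\begin{lemma}\label{lem:infoset}
Suppose that an $n$-query strategy is $\epsilon$-accurate and $(\delta,L)$-private under the prior \eqref{eq:hard}, and that (A) and (B) hold. Then there are a set $Q$ with $|Q|\le n+1$ and a $\frac\delta{2\ell}$-separated set $T\subset B(0,\bar R)$ such that $|T|\ge0.6L$ and $\Sigma_Q<(50\epsilon/(\alpha\ell))^2$ on $T$.
\end{lemma}

\noindent{\bf Step 3:} Show that every information set is small. The following two lemmas hold in every dimension $d\ge2$. Let $G_k(t)$ be the probability that a Poisson variable with mean $t$ is at least $k$. This is increasing in $t$.

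\begin{lemma}\label{lem:cluster}
Let $|Q|\le n$, and let $T$ be a finite nonempty set on which $\Sigma_Q\le1/2$. Then some $x\in T$ satisfies $\sum_{y\in T}e^{-\|x-y\|^2/2}\ge|T|/(16n)$.
\end{lemma}

\begin{lemma}\label{lem:rank}
Let $|Q|\le n$ and $k\ge1$. Let $T$ be a $\Delta$-separated set of $M\ge4$ points in a ball of radius $D$. If $\Sigma_Q\le\frac14G_k(\Delta^2/4)$ on $T$, then
\[
120\,n\ge\Big(\frac{\Delta^2\log M}{32kD^2}\Big)^k .
\]
\end{lemma}

Lemmas~\ref{lem:infoset}--\ref{lem:rank} are proved at the end of this subsection.

\medskip\noindent{\bf Step 4:} Compare the counts. For Theorem~\ref{thm:main}(b), use the local cutoff. If \eqref{eq:dimcond} fails, then $n\ge cd/\log(2+R/\epsilon)$ and we are done, so assume that it holds. For Proposition~\ref{prop:alld}, use the global cutoff with $p=2$ and $A=\log(3+R/\epsilon)$. In both cases set
\[
\ell=\frac{150\epsilon}\alpha,\qquad\Delta=\frac\delta{2\ell}=\frac{\alpha\sqrt K}{300},\qquad k=\lfloor\Delta^2/8\rfloor .
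\]
The hypothesis on $K$ ensures that $\Delta^2\ge32$, so $c\alpha^2K\le k\le K$. Chebyshev's inequality gives $G_k(\Delta^2/4)\ge1/2$. Lemma~\ref{lem:infoset} yields a $\Delta$-separated set $T$ with $|T|\ge0.6L$, on which $\Sigma_Q<1/9<\frac14G_k(\Delta^2/4)$.

Put $t=\log(120(n+1))$ and $D^2=2\log(32(n+1))\le2t$. Take the point $x$ from Lemma~\ref{lem:cluster}. The points outside $B(x,D)$ contribute at most $|T|/(32(n+1))$ to the sum in that lemma. So $B(x,D)$ contains $M\ge|T|/(32(n+1))$ points of $T$. Applying Lemma~\ref{lem:rank} to these points gives $\log M\le8te^{t/k}$, a bound that is trivial if $M<4$. Therefore
\[
\tfrac14\log L\le\log|T|\le t+\log M\le9te^{t/k}\le k\big(e^{10t/k}-1\big).
\]
Rearranging,
\[
120(n+1)\ge\Big(1+\frac{\log L}{4k}\Big)^{k/10}\ge\Big(1+\frac{\log L}K\Big)^{k/40}\ge\Lambda^{c\alpha^2}.
\]
This proves Theorem~\ref{thm:main}(b) and the first claim of Proposition~\ref{prop:alld}.

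For the second claim we have $\Delta^2\ge4\log L$. Keep only $\lceil0.6L\rceil\le L^2$ points of $T$. The sum in Lemma~\ref{lem:cluster} is then at most $1+L^2e^{-\Delta^2/2}\le2$, so $32(n+1)\ge0.6L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transfer}]
We have $\pb(\mathcal E)=\E\sum_z\pb\{\theta=z\mid W\}\mathbf 1_{\mathcal E}(W,\omega,z)$. By the Cauchy--Schwarz inequality, this is at most $(2\cdot2^{-m})^{1/2}(2^m\pb_0(\mathcal E))^{1/2}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Both constructions are classical. Let $j=2k$ and $s=\sum_{i\le j}\binom mi\ge2$, and choose $t$ with $s\le2^t<2s$. A fixed nontrivial character equals $1$ on $t$ independent uniform vertices with probability $2^{-t}$. By a union bound over $s-1$ characters, some $t$ vertices generate a $k$-design, and its size is at most $2s\le s^2$. If $m\le j$, then $s=2^m\le(1+m/j)^j$. If $m>j$, then $s\le(em/j)^j\le(1+m/j)^{2j}$. This proves the first bound.

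For the second, we follow \cite{ABI}. Choose $t$ with $m<2^t\le2m$ and distinct nonzero elements $\nu_1,\dots,\nu_m$ of $\mathbb F_{2^t}$. Regard $w_i=(\nu_i,\nu_i^3,\dots,\nu_i^{2k-1})$ as a vector in $\mathbb F_2^{tk}$. Suppose that $\sum_{i\in S}w_i=0$ with $1\le|S|\le2k$. Repeated squaring gives $\sum_{i\in S}\nu_i^l=0$ for all $1\le l\le2k$, which contradicts the invertibility of a Vandermonde matrix. Hence the vertices $((-1)^{w_i\cdot y})_{i\le m}$, for $y\in\mathbb F_2^{tk}$, form a $k$-design of size at most $(2m)^k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:infoset}]
Let $Z$ be a Gaussian vector whose covariance has eigenvalues $\lambda_i$ and trace $\Sigma>0$. For any $w$ and any $t>0$,
\begin{equation}\label{eq:smallball}
\pb\{\|Z-w\|\le t\}\le\sqrt e\,\E e^{-\|Z-w\|^2/(2t^2)}\le\sqrt e\prod_i(1+\lambda_i/t^2)^{-1/2}\le t\sqrt{e/\Sigma}.
\end{equation}
Put $\epsilon'=\epsilon/(\alpha\ell)$. In the ideal run, let
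\[
Q=\{0,q_1/\ell,\dots,q_n/\ell\},\qquad\hat x=\widehat X/\ell,\qquad w=\nabla h(0)+\frac{b-2\widehat X}{\alpha\ell}.
\]
Condition on the seed, on $b$, and on the values and gradients of $h$ on $Q$. Then $\hat x$ and $w$ are fixed, and $\nabla h(\hat x)$ is Gaussian with covariance of trace $\Sigma_Q(\hat x)$. By \eqref{eq:smallball},
\begin{equation}\label{eq:lucky}
\pb\big\{\Sigma_Q(\hat x)\ge(50\epsilon')^2,\ \|\nabla h(\hat x)-w\|\le3\epsilon'\big\}\le3\sqrt e/50<0.1 .
\end{equation}

With probability at least $0.75$, the event in (B) holds, the real run is accurate, and $\|b\|\le R$. Suppose all three occur. Since $2X^*=b+\nabla\psi(0)-\nabla\psi(X^*)$, property (A) gives $\|X^*\|\le R/2+\ell$, and so $\|\hat x\|<\bar R$. Consequently $\nabla f^*(\widehat X)=\alpha\ell(\nabla h(\hat x)-w)$, and this vector has norm at most $3\epsilon$. In view of \eqref{eq:lucky}, with probability at least $0.65$ the real run is accurate and
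\[
\hat x\in\mathcal I(q):=\{x:\|x\|<\bar R,\ \Sigma_Q(x)<(50\epsilon')^2\}.
\]

The adversary can compute the open set $\mathcal I(q)$ from the queries. He selects a $\frac\delta{2\ell}$-separated subset $T(q)$ greedily along a fixed dense sequence of $\R^d$, which makes the selection measurable. Every point of $\mathcal I(q)$ is then within distance $\frac\delta{2\ell}$ of $T(q)$. He outputs $\ell$ times a uniformly random element of $T(q)$, or $0$ if $T(q)$ is empty. On the event above, at least one of his choices is within $\delta/2+\epsilon\le\delta$ of $X^*$. If $|T(q)|<0.6L$ for every $q$, he succeeds with probability at least $0.65/(0.6L)>1/L$, contradicting privacy.
\end{proof}

The last two proofs take place in the Hilbert space spanned by the variables $Z_\gamma$. Let $\mathcal V$ be the span of $h(q)$ and $\partial_ih(q)$ over $q\in Q$ and $i\le d$. Then $\dim\mathcal V\le n(d+1)$, and for every orthonormal basis $(u_i)$ of $\R^d$,
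\begin{equation}\label{eq:dist}
\Sigma_Q(x)=\sum_i\dist\big(\partial_{u_i}h(x),\mathcal V\big)^2 .
\end{equation}
Suppose that $P$ is an orthogonal projection of rank at most $n(d+1)$. Suppose also that the $P_x$ are orthogonal projections of rank $s$ with $\tr(PP_x)\ge s/2$. If $x$ and $y$ are independent and identically distributed, the Cauchy--Schwarz inequality for the trace inner product gives
\begin{equation}\label{eq:welch}
s^2/4\le\big(\tr(P\,\E P_x)\big)^2\le n(d+1)\,\E\tr(P_xP_y).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:cluster}]
The variables $\sqrt d\,\partial_ih(x)$, $i\le d$, are orthonormal. Let $P_x$ project onto their span and let $P$ project onto $\mathcal V$. By \eqref{eq:dist}, $\tr(PP_x)=d(1-\Sigma_Q(x))\ge d/2$. With $t=\|x-y\|^2$, the matrix of inner products between the bases at $x$ and $y$ is $e^{-t/2}(I-(x-y)(x-y)^\top)$. Hence
\[
\tr(P_xP_y)=e^{-t}\big(d-1+(1-t)^2\big)\le2d\,e^{-t/2},
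\]
where we used $(1-t)^2e^{-t/2}\le2$. For $x,y$ uniform on $T$, inequality \eqref{eq:welch} gives $\E e^{-\|x-y\|^2/2}\ge1/(16n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
\emph{Choosing a center.} Let $\lambda=D^{-2}\log M$ and $\Psi(u)=\sum_{x\in T}e^{-\lambda\|x-u\|^2/2}$. The field $h$ is stationary, so we may translate $T$ and $Q$ together until $\Psi$ is maximized at $0$. Comparison with the center of the ball containing $T$ shows that $\Psi(0)\ge\sqrt M\ge2$.

Let $\mu_0$ give mass $e^{-\lambda\|x\|^2/2}/\Psi(0)$ to each $x\in T$. The inequality $\Psi(u)\le\Psi(0)$ says exactly that
\[
\E_{\mu_0}e^{\lambda\ip ux}\le e^{\lambda\|u\|^2/2}\qquad\text{for all }u .
\]
So $\mu_0$ is sub-Gaussian with variance proxy $1/\lambda$. Integrating the tail bound gives $\E_{\mu_0}\ip ux^{2j}\le2\,j!\,(2/\lambda)^j$ for every unit vector $u$.

At most one point of $T$ has norm below $\Delta/2$, and its mass is at most $1/2$. Let $\mu$ be $\mu_0$ conditioned on $\|x\|\ge\Delta/2$. Draw $x$ and $y$ independently from $\mu$, and let $\rho=\ip xy/(\|x\|\|y\|)$. Taking $u=y/\|y\|$ in the moment bound gives
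\begin{equation}\label{eq:cos}
\E\rho^{2j}\le4\eta^j\quad(0\le j\le k),\qquad\eta:=\frac{8kD^2}{\Delta^2\log M}.
\end{equation}
A volume comparison gives $M\le(1+2D/\Delta)^d$. Since $\Delta\le2D$, it follows that $\log M\le4dD^2/\Delta^2$, and so $1/d\le\eta$.

\emph{Discarding low degrees.} Let $\Pi$ be the orthogonal projection onto the span of $\{Z_\gamma:|\gamma|\ge k+1\}$. For $x$ in the support of $\mu$ and $u\perp x$, define
\[
\zeta(x,u)=\frac{\sqrt d\;\Pi\,\partial_uh(x)}{\sqrt{G_k(\|x\|^2)}}=\frac{e^{-\|x\|^2/2}}{\sqrt{G_k(\|x\|^2)}}\sum_{j\ge k}\partial_uH_{j+1}(x).
\]
Let $p_j(x)=e^{-\|x\|^2}\|x\|^{2j}/(j!\,G_k(\|x\|^2))$, so that $\sum_{j\ge k}p_j(x)=1$. Differentiating the covariance of $H_{j+1}$ gives, for $u\perp x$ and $w\perp y$,
\begin{equation}\label{eq:zeta}
\mathrm{Cov}\big(\zeta(x,u),\zeta(y,w)\big)=\sum_{j\ge k}\sqrt{p_j(x)p_j(y)}\Big(\rho^j\ip uw+j\rho^{j-1}\frac{\ip uy\ip xw}{\|x\|\|y\|}\Big).
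\end{equation}
Taking $y=x$ shows that $u\mapsto\zeta(x,u)$ is an isometry on $x^\perp$. Let $P_x$ project onto its range, which has dimension $d-1$, and let $P$ project onto $\Pi\mathcal V$. Since $\Pi$ does not increase distances, \eqref{eq:dist} gives
\[
\tr(PP_x)\ge d-1-\frac{d\,\Sigma_Q(x)}{G_k(\|x\|^2)}\ge d-1-\frac d4\ge\frac{d-1}2 .
\]

\emph{Bounding the overlaps.} Take a two-dimensional subspace containing $x$ and $y$. Form orthonormal bases of $x^\perp$ and $y^\perp$ from a common basis of its orthogonal complement, together with one further vector each inside the subspace. In these bases the matrix \eqref{eq:zeta} is diagonal. Its weights $\sqrt{p_j(x)p_j(y)}$ sum to at most $1$, so $d-2$ of the diagonal entries have absolute value at most $|\rho|^k$. The last has absolute value at most
\[
\min\Big\{1,\ \sup_{j\ge k}(j+1)|\rho|^{j-1}\Big\}\le2^k|\rho|^{k-1}.
\]
To see this inequality, use the first term when $|\rho|>1/2$. When $|\rho|\le1/2$, the supremum is attained at $j=k$. Thus $\tr(P_xP_y)\le d\rho^{2k}+4^k\rho^{2k-2}$.

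Now apply \eqref{eq:welch}, \eqref{eq:cos} and the bound $1/d\le\eta$:
\[
\frac1{24n}\le\frac{(d-1)^2}{4nd(d+1)}\le4\eta^k+\frac{4^{k+1}\eta^{k-1}}d\le5(4\eta)^k .
\]
This is the claimed inequality.
\end{proof}

\subsection{Proof for Smoother Objectives}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:smooth}]
Run Algorithm~\ref{alg} with the given $k$ and a design of size at most $(2m)^k$. Only \eqref{eq:tail} needs to be checked again.

Differentiate the identity $\nabla g(\Phi(y))=y$ repeatedly, and use $\|(\nabla^2g)^{-1}\|\le1$. By induction, the derivatives of $\Phi$ of orders $1,\dots,k+1$ have operator norm at most $C$. For $|S'|=k+1$, the iterated difference $\mathsf D_{S'}F=(\prod_{j\in S'}\mathsf D_j)F$ is an average of derivatives of $\Phi$ in the directions $(v_j)_{j\in S'}$. Hence $\|\mathsf D_{S'}F\|\le C\prod_{j\in S'}\|v_j\|$. Since $\E_z\|\mathsf D_{S'}F\|^2=\sum_{S\supset S'}\|\hat F(S)\|^2$,
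\[
\tau\le\sum_{|S'|=k+1}\E_z\|\mathsf D_{S'}F\|^2\le C\Big(\sum_j\|v_j\|^2\Big)^{k+1}\le C\delta^{2k+2}.
\]
So \eqref{eq:tail} holds when $\epsilon\ge C\delta^{k+1}$. If $f^*$ is quadratic, then $F$ is affine and $\tau=0$ for $k=1$, which proves Remark~\ref{rem:ls}.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:smooth}]
Use the prior \eqref{eq:hard} with $\ell=1$ and the global cutoff with $p=k+2$ and $A=\log(3+R)$. Then $f^*\in\calF_k$. Lemma~\ref{lem:infoset} gives a $\delta/2$-separated set $T_0\subset B(0,R/2+2)$ with $|T_0|\ge0.6L$, on which $\Sigma_Q\le CA\epsilon^2$. Since $G_k(\delta^2/16)\ge c\delta^{2k}$, the hypothesis on $\epsilon$ gives $\Sigma_Q\le\frac14G_k(\delta^2/16)$ on $T_0$.

Let $\Delta_i=2^{i-1}\delta$, and let $T_{i+1}$ be a maximal $\Delta_{i+1}$-separated subset of $T_i$. Then $|T_J|=1$ for some $1\le J\le C\log(2+R/\delta)$. So $|T_i|/|T_{i+1}|\ge|T_0|^{1/J}$ for some $i$. By maximality, some ball of radius $2\Delta_i$ contains $M\ge|T_0|^{1/J}$ points of $T_i$.

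If $M<4$, then $\log L\le CJ$ and the claimed bound follows from $n\ge1$. Otherwise Lemma~\ref{lem:rank} applies with $\Delta=\Delta_i\ge\delta/2$ and $D=2\Delta_i$. It gives
\[
120(n+1)\ge\Big(\frac{\log(0.6L)}{128kJ}\Big)^k.\qedhere
\]
\end{proof}

\section{Extension to Noisy and Bandit Feedback}

Bandit feedback is raised as a further open direction in \cite{XXY21}. Because \eqref{eq:bessel} does not amplify the errors of the individual solves, our strategy extends to such oracles as a black-box reduction. Suppose that the oracle returns either $\nabla f^*(q)$ or $f^*(q)$, plus i.i.d.\ noise that is independent of everything else.

\begin{theorem}\label{thm:noisy}
Let $d>m$, and let $\pi$ be a smoothed prior as in Proposition~\ref{prop:priors}(i). Suppose that some non-private algorithm uses $n_0$ queries and has root mean squared error at most $\epsilon/100$ on every $f\in\calF$ whose minimizer has norm at most $R+4r$. Then there is an $\epsilon$-accurate, $(\delta,L)$-private strategy with at most $\Lambda^Cn_0$ queries. Under the hypotheses of Theorem~\ref{thm:smooth}(a), $C(\log L)^kn_0$ queries suffice.
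\end{theorem}

\begin{proof}
For smoothed priors, the rule in Appendix~\ref{app:priors} generates $\theta$ and $V$ without using $b$. For each $z\in z_0\Gamma$, run the given algorithm on
\[
f^*-\ip{V(z-\theta)}\cdot=g-\ip{a+Vz}\cdot ,
\]
correcting each response by the known linear term. Let $y_z$ be the result, and output $\widehat X$ as in Algorithm~\ref{alg}. Include the oracle noise and the solver's randomness in $\omega$. The corrected responses, and hence all queries, are functions of $(W,\omega)$, so the privacy proof is unchanged. On $\mathcal B$ we have $\|F(z)\|\le R+4r$, so the right side of \eqref{eq:bessel} has conditional mean at most $(\epsilon/100)^2$ given $W$. The accuracy proof is therefore unchanged as well.
\end{proof}

The lower bounds remain valid for these oracles. Their proofs reveal both the value and the gradient of $h$ at each query, and the noise can be counted as part of the seed.

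\appendix

\section{Proof of Proposition~\ref{prop:priors}}\label{app:priors}

\emph{Case (i).} Take $v_j=re_j/\sqrt m$, and draw $\theta$ uniformly and independently of everything else. Then $W$ is a function of $f_0$ and $Y=\xi-V\theta$. By Jensen's inequality, conditioning on $(f_0,Y)$ in place of $W$ can only increase the sum in Assumption~\ref{as:tilt}. Moreover, $f_0$ is independent of $(Y,\theta)$. Let $p_z$ be the density of $\mathcal N(-Vz,\sigma^2I_d)$, and let $\bar p$ be the average of these densities. By the convexity of $t\mapsto1/t$,
\[
2^m\,\E\sum_z\pb\{\theta=z\mid Y\}^2=2^{-m}\sum_z\int\frac{p_z^2}{\bar p}\le\max_{z,z'}\int\frac{p_z^2}{p_{z'}}=\max_{z,z'}e^{\|V(z-z')\|^2/\sigma^2}\le e^{4/9}<2 .
\]

\emph{Case (ii).} Let $s\ge r$ be the radius. Draw a uniformly random orthonormal frame $(u_0,\dots,u_m)$ and a uniform $\theta$, independently of each other and of $g$. Set $a=\sqrt{s^2-r^2}\,u_0$ and $v_j=ru_j/\sqrt m$. Then $b=a+V\theta$ is uniform on the sphere. The rule samples $(\theta,V)$ from its conditional law given $b$ in this construction. Under this rule, $\theta$ is uniform and independent of $W$.

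\emph{Case (iii).} Write $b_i=w\sum_{l\ge1}2^{-l}s_{il}$, where the binary digits $s_{il}$ are independent uniform signs. Fix disjoint blocks $B_1,\dots,B_m\subset[d]$ of size $\lfloor d/m\rfloor\ge d/(2m)$. Since $w^2d\ge9r^2$, some $l\ge1$ satisfies $4^{-l}w^2\lfloor d/m\rfloor\in[r^2/m,4r^2/m]$. Draw $\theta$ uniformly and set $v_j=\theta_jw2^{-l}\sum_{i\in B_j}s_{il}e_i$. The signs $\theta_js_{il}$ are uniform given $\theta$, and $a$ depends only on the other digits. So $\theta$ is again independent of $W$. \qed

\section{Proofs of Lemmas~\ref{lem:deriv} and~\ref{lem:adaptive}}\label{app:gauss}

\begin{proof}[Proof of Lemma~\ref{lem:deriv}]
Fix $j\le p$, and let $Y(x,w)=\partial_w^ju(x)$ for unit vectors $w$. The variances of $Y$ and of its increments are at most the corresponding variances for $h$. If $\xi$ is a standard Gaussian vector, then $e^{-\|x-y\|^2/2}=\E e^{\mathrm i\ip\xi{x-y}}$. Hence, for a constant $C$ depending only on $j$, we have $\E Y(x,w)^2\le C/d$ and
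\begin{align*}
\E\big(Y(x,w)-Y(x',w')\big)^2&\le\frac1d\,\E\Big|\ip\xi w^je^{\mathrm i\ip\xi x}-\ip\xi{w'}^je^{\mathrm i\ip\xi{x'}}\Big|^2\\
&\le\frac Cd\big(\|x-x'\|^2+\|w-w'\|^2\big).
\end{align*}
Compare $Y$ with the process $\sqrt{C/d}\,(\ip\xi x+\ip{\xi'}w)$, where $\xi'$ is an independent copy of $\xi$. By the Sudakov--Fernique inequality \cite[Chapter 2]{AT}, the supremum of $Y$ over $x$ in a unit ball and all unit $w$ has mean at most $2\sqrt C$. By the Borell--TIS inequality \cite[Chapter 2]{AT}, it exceeds $2\sqrt C+t$ with probability at most $e^{-dt^2/(2C)}$. Take $t$ to be a large multiple of $\sqrt A$, and apply a union bound over the covering balls, the two signs of $Y$, and $j\le p$. Finally, polarization gives $\|\nabla^ju(x)\|\le e^j\sup_w|Y(x,w)|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:adaptive}]
For a subspace $E$, let $P_E^\perp$ be the projection onto $E^\perp$. For $y\in E$ and $z\perp E$, define
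\[
J_E(y)=\big(h(y),P_E^\perp\nabla h(y)\big),\qquad\bar h_E(y+z)=e^{-\|z\|^2/2}\big(h(y)+\ip{P_E^\perp\nabla h(y)}z\big).
\]
The function $J_E$ determines $h$ and $\nabla h$ on $E$. Let $y'\in E$ and $w\perp E$. Both $h(y+z)$ and $\bar h_E(y+z)$ have covariance $d^{-1}e^{-\|z\|^2/2-\|y-y'\|^2/2}$ with $h(y')$. Both have $\ip zw$ times this covariance with $\partial_wh(y')$. So for a fixed $E$, the field $h-\bar h_E$ is independent of $J_E$, and hence of $\bar h_E$.

Let $E_t=\mathrm{span}(x_0,\dots,x_t)$, $E_{n+1}=E_n$, and $u_t=h-\bar h_{E_t}$. Imagine that the whole function $J_{E_t}$ is revealed once $x_t$ has been chosen. Conditionally on this information and the independent randomness, $E_{t+1}$ is fixed and $u_t$ is a Gaussian field to which Lemma~\ref{lem:deriv} applies.

Let $B=B(0,R_0+5)$, and let $D_0\ge5$ be an absolute constant to be chosen below. The set
\[
U_t=(E_{t+1}\cap B)+B(0,D_0)
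\]
is covered by $(4R_0+21)^n(4D_0+1)^d\le e^{3d}(4D_0+1)^d$ unit balls. By Lemma~\ref{lem:deriv}, there is a constant $C'$, depending only on $D_0$, for which the following holds with probability at least $1-(n+2)e^{-10d}\ge0.9$. All derivatives of order at most $3$ of each $u_t$ on $U_t$, and of $h$ on $B(0,D_0)$, are bounded by $C'$. We work on this event.

Let $M$ be the largest norm of a derivative of $J_{E_t}$ along $E_t$, of order $0$, $1$ or $2$, over all $t\le n$ and all points of $E_t\cap B$. It is finite by continuity. We claim that $M\le4C'$.

Take $x\in E_t\cap B$. If $\|x\|\le D_0$, these derivatives at $x$ are at most $2C'$. Otherwise, let $s<t$ be the last index with $\dist(x,E_s)>D_0$. Then $x\in U_s$. Write $x=y+z$ with $y\in E_s\cap B$ and $z\in E_t\cap E_s^\perp$, so that $\|z\|>D_0$. From $h=\bar h_{E_s}+u_s$ we obtain the following identity on $E_t$:
\[
J_{E_t}(y+z)=e^{-\|z\|^2/2}\Big(h(y)+\ip{P_{E_s}^\perp\nabla h(y)}z,\ P_{E_t}^\perp P_{E_s}^\perp\nabla h(y)\Big)+\big(u_s,P_{E_t}^\perp\nabla u_s\big)(y+z).
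\]
The expression in large parentheses is linear in $J_{E_s}(y)$ and affine in $z$. Hence the derivatives of $J_{E_t}$ at $x$ of order at most $2$ are bounded by
\[
C(1+\|z\|)^3e^{-\|z\|^2/2}M+2C',
\]
where $C$ is absolute. Choose $D_0$ so that the coefficient of $M$ is at most $1/2$ whenever $\|z\|>D_0$. Then $M\le M/2+2C'$, which proves the claim.

Finally, $B(x_t,5)\subset U_t\cap B$, and $h=\bar h_{E_t}+u_t$. On this ball, the derivatives of order at most $2$ of the two terms are bounded by $CM$ and $C'$ respectively. This proves the lemma.
\end{proof}

\end{document}
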